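# Nonparametric Decentralized Detection Via Weighted Kernel: A Square-Root Law for the Number of Quantization Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weighted-kernel method of Wang, Liang, Xing, and Shen trains a sensor network by minimizing a relaxed risk. With the count kernel, the optimal value of this risk is the same for every message alphabet of size $L\ge2$. This paper asks how many levels are needed to turn a good relaxed solution into a working detector. Suppose that the relaxed score separates the hypotheses with normalized margin $\gamma$. In the worst case over all distributions and network sizes, the optimal advantage over guessing is shown to be, up to absolute constants,**

$$\min\left\{\gamma L^2,\ \left[\log\left(2+\frac{\log L}{\log(2+\gamma L^2)}\right)\right]^{-1}\right\}.$$

**Detection thus becomes possible at about $\gamma^{-1/2}$ levels, which is half as many bits as standard dithering requires. At this threshold the advantage is of order $1/\log\log L$. An explicit modulo detector attains the bound, and the converse holds for all quantizers and fusion rules. Order $1/\gamma$ levels are necessary if the margin is measured with the uniform kernel, or if the fusion center thresholds a count-kernel function.**

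***Index Terms*—Decentralized detection, large sieve, margin, modulo quantization, weighted kernel.**

## I. Introduction

In decentralized detection, sensors quantize their observations separately, and a fusion center decides between two hypotheses from the resulting messages. Nguyen, Wainwright, and Jordan [2] proposed to learn such a system from samples using kernels. Wang, Liang, Xing, and Shen [1] gave each sensor a kernel weight and penalized the $l_1$ norm of the weights in order to select sensors.

Both works move the expectation over the messages inside the loss function. The learned object is therefore an averaged score, which the fusion center never observes. The error bound in [1, Proposition 3] avoids this difficulty by minimizing over deterministic quantizers. It does not cover the randomized quantizers over which the algorithms of [1] search.

In this paper, we ask what a successful relaxed solution guarantees. *If the averaged score classifies correctly with margin $\gamma$, how well can a network with $L$ levels per sensor perform?* We allow any number of sensors and any dependence among their observations.

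Dithered quantization estimates the score with error of order $1/L$, which suggests that $1/\gamma$ levels are needed. We show that the effective resolution is $1/L^2$. The $l_1$ constraint leaves room for only a few sensors with a large range, and these sensors can report their values modulo a short period.

### A. Main Contributions

1. We determine the worst-case advantage for all $\gamma$ and $L$, up to absolute constants (Theorems 1 and 2).
2. We show that the gain requires both the $l_1$ normalization of [1] and a fusion rule outside the class used there. Without either one, every fixed error probability below $1/2$ requires $\Theta(1/\gamma)$ levels (Theorem 3).
3. We show that unrestricted fusion saves a constant fraction of the bits at every fixed error probability. The fraction tends to one half as the error probability tends to $1/2$ (Theorem 4).

### B. Related Work on Quantized Sums

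Randomized quantization is the standard distribution-free method for estimating a sum [3], [4]. It gives advantage of order $\min\{1,\gamma L\}$. To our knowledge, this is the best earlier guarantee that is uniform in the number of sensors. Modular coding of sums goes back to Körner and Marton [5], with lattice versions in [6], [7].

The closest work is in communication complexity. Nisan [8] and Viola [9] studied the sign of a distributed sum, and one-way protocols for testing its value appear in [9]–[11]. Weak prediction of threshold functions from residues at a random scale appears in [12]. For two parties, the problem is greater-than, whose one-way complexity [13] and discrepancy [14] are known. These works treat a given number of parties with a common input range. Our worst case has many sensors whose ranges lie at many different scales, and those results do not determine it.

Our converse borrows two ideas. Conditioning on the messages and showing that the sum remains spread out follows Viola [9]. Controlling a characteristic function through sums of its level sets follows Halász [15]. Appendix D uses a head–tail decomposition that is familiar from the study of threshold functions [16].

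## II. Background on Kernels and Fourier Analysis

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\asymp$ for equality up to such constants. Logarithms are natural, $\operatorname{sgn}(0)=1$, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi x}dx$.

**Fact 1** [17]: For $\beta^s\ge0$, let $k_\beta(z,z')=\sum_s\beta^s\mathbb I[z^s=z'^s]$ be the weighted count kernel. Its reproducing kernel Hilbert space $\mathcal H_\beta$ consists of the functions $w(z)=\sum_sw_s(z^s)$, with $w_s=0$ when $\beta^s=0$. The norm satisfies
$$\|w\|_{\mathcal H_\beta}^2=\min\sum_s\|w_s\|_2^2/\beta^s,$$
where the minimum is over all such decompositions.

**Fact 2** (subtractive dither [3]): Let $U$ be uniform on $[0,1)$, let $d>0$, and let $q=\lfloor a/d+U\rfloor$. Then $d(q-U+\frac12)=a+dU'$, where $U'$ is uniform on $(-\frac12,\frac12]$.

If it is known that $|a|\le dL/4$, then, given $U$, the integer $q$ ranges over at most $\lceil L/2\rceil+1\le L$ consecutive values. In that case $q$ is determined by $q\bmod L$.

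**Fact 3:**

(a) (Large sieve, dual form of [18, Corollary 2].) If $g$ is supported in a unit interval and the points $\xi_i$ are $\frac12$-separated, then $\sum_i|\hat g(\xi_i)|^2\le3\|g\|_2^2$.

(b) (Bernstein [19].) If $g$ is integrable and $\hat g$ is supported in $[-\Lambda,\Lambda]$, then $\|g'\|_1\le2\pi\Lambda\|g\|_1$.

(c) [20] For all $n$ and $x$, $\left|\sum_{k=1}^n\sin(kx)/k\right|<2$.

**Fact 4** (Kolmogorov–Rogozin and Berry–Esseen [21]): Let $G=\sum_{s=1}^ra_sX_s$, where the $X_s$ are i.i.d. Bernoulli with parameter in $[\frac13,\frac23]$.

(a) If all $|a_s|\ge\lambda>0$, then $G$ lies in any given interval of length $2\lambda$ with probability at most $C/\sqrt r$.

(b) If all $|a_s|\le\lambda$ and $a\ne0$, then $G$ lies in any given interval of length $d$ with probability at most $C(d+\lambda)/\|a\|_2$.

We fix a real even Schwartz function $\varphi$ such that $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-\frac12,\frac12]$, and $\hat\varphi=0$ outside $[-1,1]$. We write $\varphi_a(x)=\varphi(x/a)/a$.

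## III. Problem Formulation

### A. System Model and Notations

The state is $Y\in\{\pm1\}$, and sensor $s$ observes $X^s$. An *$L$-level detector*, for an integer $L\ge2$, consists of quantizers $X^s\mapsto Z^s$ with at most $L$ values each and a fusion rule $Z\mapsto\hat Y\in\{\pm1\}$. Its *advantage* is
$$\mathbb E[Y\hat Y]=1-2\,\mathbb P(\hat Y\ne Y).$$
For a fixed distribution, private or shared randomness does not increase the optimal advantage, since the best seed can be fixed.

The detector has *count-kernel fusion* if $\hat Y=\operatorname{sgn}\sum_sw_s(Z^s)$. No bound is placed on the $w_s$.

### B. Margin of the Weighted Kernel

For randomized quantizers $Q=\prod_sQ_s$ and $w\in\mathcal H_\beta$, the *relaxed score* is $T(x)=\sum_zQ(z|x)w(z)$. Problem (4) of [1] is
$$\min_{\beta,w,Q}\ \sum_{i=1}^N\phi(y_iT(x_i))+\frac{\lambda_1}2\|w\|_{\mathcal H_\beta}^2+\lambda_2\|\beta\|_1.\tag{1}$$
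Optimizing the scale of $\beta$ turns the penalty into $\sqrt{2\lambda_1\lambda_2}\,\|w\|_{\mathcal H_\beta}\|\beta\|_1^{1/2}$. The same product of norms governs the Rademacher bounds of [1].

**Definition 1:** For $0<\gamma\le\frac12$, let $\mathcal P(\gamma)$ be the set of distributions, with any finite number of sensors and any finite observation alphabets, for which some $(\beta,w,Q)$ satisfies
$$\|w\|_{\mathcal H_\beta}\|\beta\|_1^{1/2}\le1,\qquad YT(X)\ge\gamma\ \text{ almost surely}.$$
Let $\mathcal P_{\rm u}(\gamma)$ be the corresponding set for the uniform kernel of [2], with $\beta^s\equiv1$ and the constraint $\|w\|_{\mathcal H_\beta}\le1$.

On $\mathcal P(\gamma)$, problem (1) with hinge loss has value at most $\sqrt{2\lambda_1\lambda_2}/\gamma$, however large $N$ is.

For functions $f_s$, write $p_s=\|f_s\|_\infty$ and $p=(p_s)$.

**Lemma 1:** Every relaxed score has the form $T(x)=\sum_sf_s(x^s)$ with $\|p\|_1\le\|w\|_{\mathcal H_\beta}\|\beta\|_1^{1/2}$. For the uniform kernel, $\|p\|_2\le\|w\|_{\mathcal H_\beta}$. The same score can be produced with binary messages, the same $\beta$, and no larger norm.

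*Proof:* Take the minimizing decomposition in Fact 1 and put $f_s(x)=\sum_zQ_s(z|x)w_s(z)$. Then $p_s\le\|w_s\|_2$, which together with the Cauchy–Schwarz inequality gives both bounds. Each $f_s(x)$ is a convex combination of a largest and a smallest entry of $w_s$, so the other entries can be deleted. □

In particular, neither the value of (1) nor the class $\mathcal P(\gamma)$ depends on the message alphabet.

### C. Worst-Case Advantage

We study
$$A(\gamma,L)=\inf_{P\in\mathcal P(\gamma)}\ \max_{L\text{-level detectors}}\mathbb E_P[Y\hat Y].$$
Let $A_{\rm c}$ be the same quantity with count-kernel fusion. Let $A_{\rm u}$ be the same quantity with unrestricted fusion and with $\mathcal P_{\rm u}$ in place of $\mathcal P$. The next lemma is used in all the converses.

**Lemma 2:** Let $(Y,X)$ have finitely many sensors and possibly infinite alphabets. Suppose that $Y\sum_sf_s(X^s)\ge2B\gamma$ almost surely.

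(a) If $\|p\|_1\le B$, then $A(\gamma,L)$ is at most the optimal $L$-level advantage for $(Y,X)$. The same holds for $A_{\rm c}$ with count-kernel fusion.

(b) If $\|p\|_2\le B$, then $A_{\rm u}(\gamma,L)$ is at most the optimal $L$-level advantage for $(Y,X)$.

*Proof:* Rescale so that $B=1$. Replace $X^s$ by $f_s(X^s)$, rounded toward zero on a grid so fine that the margin remains at least $\sqrt2\gamma$. Take $w_s=(p_s,-p_s)/\sqrt2$, and choose $Q_s$ so that the mean of $w_s$ is the rounded value divided by $\sqrt2$. Take $\beta^s=p_s$ in (a) and $\beta^s=1$ in (b). The new distribution belongs to the required class. Any detector for it is also a detector for $(Y,X)$, with the same fusion rule and advantage. □

## IV. Main Results

Put
$$m=2+\gamma L^2,\qquad D=\log\left(2+\frac{\log L}{\log m}\right).$$

### A. Algorithm Design

The baseline is *direct dithering*. Each sensor applies Fact 2 to $f_s(x^s)$ with step $4p_s/L$ and an independent dither. The fusion center adds the reconstructions and obtains $T+\zeta$, where $\zeta$ is symmetric and unimodal, with
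$$\operatorname{Var}\zeta=\frac{4\|p\|_2^2}{3L^2}.\tag{2}$$

Suppose instead that the sum is needed only modulo $M$. Sensor $s$ can then use a step of order $\min\{p_s,M\}/L$. When $\|p\|_1\le1$, we have $\sum_s\min\{p_s,M\}^2\le M$, so the noise is at most of order $\sqrt M/L$. The sign of $T$ can therefore be read on the window
$$\sqrt M/L\lesssim|T|\lesssim M.$$
The map $M\mapsto\sqrt M/L$ has fixed point $L^{-2}$, and comes within a constant factor of it after about $\log\log L$ iterations. Algorithm 1 chooses one of the resulting windows at random. It also randomizes the period, so that scores outside the window are never classified worse than by guessing.

> **Algorithm 1: Decentralized Detection via Random Modulo Quantization**
>
> **Input:** $\gamma$, $L$, and nonzero functions $f_s$ with $\|p\|_1\le1$.
>
> **Step 0:** Set $V_*=L^2/8$, $V_0=\frac12$, and $V_{j+1}=\sqrt{V_jV_*}$. Let $J\ge0$ be least with $V_J\ge V_*/m$.
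>
> **Step 1 (shared seed):** With probability $\frac12$ take $V=V_J$. Otherwise take $V=V_j$ with $j$ uniform in $\{0,\dots,J\}$. Draw $\nu$ uniformly from $(0,V]$, and draw independent dithers $U_s$.
>
> **Step 2 (sensors):** Let $d_s=\min\{4\nu p_s,1\}/L$ and $q_s=\lfloor\nu f_s(x^s)/d_s+U_s\rfloor$. Sensor $s$ sends $q_s\bmod L$.
>
> **Step 3 (fusion):** Compute $\Theta=\sum_sd_s(q_s-U_s+\frac12)\bmod1$, and set $n=\lfloor\sqrt{V_*/V}\rfloor$.
>
> **Output:** A random sign $\hat Y$ with mean $\frac12\sum_{k=1}^n\sin(2\pi k\Theta)/k$.

Step 3 is feasible. If $d_s=1/L$, the message determines $d_sq_s$ modulo 1. Otherwise it determines $q_s$, as noted after Fact 2. The output is well defined by Fact 3(c).

**Theorem 1:** For every $x$ with $|T(x)|\ge\gamma$, Algorithm 1 satisfies
$$\operatorname{sgn}(T(x))\,\mathbb E[\hat Y\mid X=x]\ge c\min\{\gamma L^2,1/D\}.$$

The proof is given in Appendix A.

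*Remark 1:* The algorithm uses only the relaxed score, such as one learned from (1), and needs no other knowledge of the distribution. If the margin condition fails with probability $\delta$, the guaranteed advantage decreases by at most $2\delta$.

### B. Preliminary on Sums of Quantized Observations

Given its message, a uniform observation typically has density $O(L)$. The next lemma describes sums of such variables. The quantizer cells may be arbitrary measurable sets.

**Lemma 3:** Let $g=g_1*\dots*g_K$, where each $g_s$ is a probability density bounded by $4L$ and supported in a unit interval.

(a) If $K\ge L^2$, then $\|g-g*\varphi\|_1\le Ce^{-cK/L^2}$.

(b) Let $u>0$, $K>192uL$, and $\frac12\le\xi\le\xi'$. If $|\hat g(\xi)|^2\ge e^{-u}$ and $|\hat g(\xi')|^2\ge e^{-u}$, then $\xi'/\xi\le136L\sqrt{u/K}$.

The proof is given in Appendix B. Part (a) says that many more than $L^2$ sensors erase the fine structure of their sum. Part (b) says that a smaller group can preserve fine structure in only one frequency window.

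### C. Optimality of the Algorithm

**Theorem 2:** For all $0<\gamma\le\frac12$ and $L\ge2$,
$$A(\gamma,L)\asymp\min\{\gamma L^2,1/D\}.$$

*Outline of the Proof:* The lower bound follows from Lemma 1 and Theorem 1. For the upper bound, one sensor observes a small signal plus the sum of the other sensors' independent observations. These other sensors form groups with different ranges. For one choice of groups, Lemma 3(a) makes their sum smooth at scale $L^{-2}$ given the messages. For another, Lemma 3(b) allows the messages to serve only one of about $D$ signal scales. The complete proof is given in Appendix C. □

### D. Performance Analysis at Fixed Error Probability

We first show that both ingredients of the square-root law are necessary.

**Theorem 3:** For all $0<\gamma\le\frac12$ and $L\ge2$,
$$A_{\rm u}(\gamma,L)\asymp\min\{1,\gamma L\},\qquad \tfrac13\min\{1,\gamma L\}\le A_{\rm c}(\gamma,L)\le C(\gamma L)^{1/4}.$$

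The proof is given in Appendix D.

For $0<\epsilon<\frac12$, let $L^*(\gamma,\epsilon)$ be the least $L$ with $A(\gamma,L)\ge1-2\epsilon$. Define $L^*_{\rm c}$ and $L^*_{\rm u}$ in the same way. Let $H_2$ denote the binary entropy in bits.

**Theorem 4:** Fix $\epsilon$ and let $\gamma\to0$. Then $L^*_{\rm c}$ and $L^*_{\rm u}$ are both $\Theta_\epsilon(1/\gamma)$. In contrast, every limit point $r$ of $\log L^*/\log(1/\gamma)$ satisfies
$$\max\left\{\tfrac12,\,1-H_2(\epsilon)\right\}\le r\le\min\left\{1-\tfrac{\epsilon}{24},\ \tfrac12+2e^{-c/(1-2\epsilon)}\right\}.$$

The proof is given in Appendix E. The term $1-H_2(\epsilon)$ is the standard greater-than bound, in the spirit of [13], and is included for completeness.

## V. Examples

Let each sensor use a fraction $r<1$ of the bits required by direct dithering, so that $L=\lceil\gamma^{-r}\rceil$. For small $\gamma$, Theorems 2 and 3 give the following orders.

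| Fraction of bits | $A$ | $A_{\rm u}$ | $A_{\rm c}$ |
|---|---|---|---|
| $0<r<\frac12$ | $\gamma^{1-2r}$ | $\gamma^{1-r}$ | $O(\gamma^{(1-r)/4})$ |
| $r=\frac12$ | $1/\log\log(1/\gamma)$ | $\gamma^{1/2}$ | $O(\gamma^{1/8})$ |
| $\frac12<r<1$ | $1/\log\frac1{r-1/2}$ | $\gamma^{1-r}$ | $O(\gamma^{(1-r)/4})$ |

In the last row, unrestricted fusion retains a constant advantage, while the worst-case error of count-kernel fusion tends to $\frac12$.

## VI. Conclusion

We determined how much detection performance is certified by a margin for the relaxed weighted-kernel score. The threshold lies at the square root of the number of levels used by direct dithering, and thresholding a count-kernel function cannot reach it. Our bounds leave open the exact exponent in Theorem 4 at a given $\epsilon$, and the exact order of $A_{\rm c}$ when $\gamma L\to0$.

## Appendix A
## Proof of Theorem 1

Fix $V$, and note that $\frac12\le V\le V_*$ and $1\le n\le L/2$. By Fact 2, $\Theta\equiv\nu T+\sum_sd_sU'_s\pmod1$ with independent $U'_s$. Hence
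$$\mathbb E[\sin(2\pi k\Theta)\mid\nu]=\chi_k(\nu)\sin(2\pi k\nu T),\qquad\chi_k(\nu)=\prod_s\frac{\sin(\pi kd_s)}{\pi kd_s}.$$
For $k\le n$, each $\pi kd_s$ lies in $(0,\pi/2]$ and is nondecreasing in $\nu$. Thus $\chi_k$ is positive and nonincreasing. Moreover, $\sum_sd_s^2\le4\nu/L^2$ and $k^2V\le L^2/8$. Using $\sin y/y\ge1-y^2/6$, we obtain
$$\chi_k(V)\ge1-\frac{\pi^2k^2}{6}\cdot\frac{4V}{L^2}\ge\frac18.$$

Let $R_V(T)$ be the mean of $\hat Y$ given $V$ and $x$. It is odd in $T$, so assume $T>0$. We have $\int_0^v\sin(2\pi k\nu T)\,d\nu\ge0$ for every $v\ge0$. The function $\chi_k-\frac18$ is nonnegative and nonincreasing on $(0,V]$, so its integral against this sine is nonnegative. Therefore
$$R_V(T)\ge\frac1{16}\sum_{k=1}^n\frac{1-\cos(2\pi kVT)}{2\pi k^2VT}\ge0.\tag{3}$$

Suppose that $T\le1/(2V)$. Since $1-\cos2\pi y\ge8y^2$ for $|y|\le\frac12$, each summand with $k\le1/(2VT)$ is at least $VT$. There are at least $\frac12\min\{\sqrt{V_*/V},1/(2VT)\}$ such summands. Hence
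$$R_V(T)\ge\tfrac1{32}\min\left\{T\sqrt{VV_*},\tfrac12\right\}.\tag{4}$$

Since $V_j=V_*(2V_*)^{-2^{-j}}$, we have $J+1\le CD$. As $T\le1=1/(2V_0)$, one of two cases holds.

- If $1/(2V_{j+1})\le T\le1/(2V_j)$ for some $j<J$, then (4) gives $R_{V_j}(T)\ge\frac1{64}$. This value of $V$ is used with probability at least $1/(2J+2)$.
- If $\gamma\le T\le1/(2V_J)$, then $T\sqrt{V_JV_*}\ge\gamma V_*/m\ge\frac1{24}\min\{1,\gamma L^2\}$. Thus $R_{V_J}(T)\ge c\min\{1,\gamma L^2\}$, and $V_J$ is used with probability at least $\frac12$.

By (3), all other choices of $V$ contribute nonnegatively. □

## Appendix B
## Proof of Lemma 3

Let $X_s,X'_s$ be independent with density $g_s$, and define
$$\Psi(\xi)=\sum_s\left(1-|\hat g_s(\xi)|^2\right)=\frac12\sum_s\mathbb E\left|1-e^{2\pi i\xi(X_s-X'_s)}\right|^2.$$
Then $|\hat g|^2\le e^{-\Psi}$. The function $\sqrt\Psi$ is even, and it is subadditive by Minkowski's inequality. Put $E_u=\{\xi:\Psi(\xi)\le u\}$.

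On $E_{K/2}$ we have $\sum_s|\hat g_s|^2\ge K/2$. Since $\|g_s\|_2^2\le4L$, summing Fact 3(a) over $s$ shows that
$$\text{every }\tfrac12\text{-separated subset of }E_{K/2}\text{ has at most }24L\text{ points}.\tag{5}$$

*Proof of (b):* Both $\xi$ and $\xi'$ lie in $E_u$. Let $k=\lfloor\sqrt{K/(8u)}\rfloor$. Consider the points $a\xi+b\xi'$ with integers
$$0\le a\le\min\{\lfloor\xi'/\xi\rfloor-1,k\},\qquad0\le b\le k.$$
They are $\xi$-separated, and they lie in $E_{K/2}$ by subadditivity. By (5),
$$\min\left\{\frac{\xi'}{2\xi}\sqrt{\frac K{8u}},\ \frac K{8u}\right\}\le24L.$$
The second entry exceeds $24L$ by assumption. Hence the first is at most $24L$, which proves (b).

*Proof of (a):* We count the separated points of each level set, bound the measure of that set, and then pass from $L^2$ to $L^1$.

Let $0<u\le K/2$, and let $\xi_1<\dots<\xi_n$ be a largest $\frac12$-separated subset of $E_u$. Put $k=\lfloor\sqrt{K/(2u)}\rfloor\ge1$. The $k(n-1)$ points
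$$\xi_i+a\xi_n+(k-1-a)\xi_1,\qquad1\le i<n,\quad0\le a<k,$$
are $\frac12$-separated and lie in $E_{K/2}$. By (5),
$$n\le1+68L\sqrt{u/K}\le1+68\sqrt u.\tag{6}$$
For $u_0=K/(69L)^2$, the first inequality forces $n=1$. Since $0\in E_{u_0}$,
$$\Psi(\xi)>u_0\quad\text{whenever }|\xi|\ge\tfrac12.\tag{7}$$

Let $\mu$ and $\sigma^2$ be the mean and variance of $g$. A density bounded by $4L$ has variance at least $1/(192L^2)$, so $1/192\le\sigma^2\le K$. For $|\xi|\le\frac12$, the inequality $1-\cos2\pi y\ge8y^2$ gives $\Psi(\xi)\ge16\sigma^2\xi^2$.

Every $\xi\in E_u$ is within $\frac12$ of some $\xi_i$, and $\Psi(\xi-\xi_i)\le4u$. Thus $|\xi-\xi_i|\le\sqrt u/(2\sigma)$. By (6), the measure of $E_u$ satisfies $|E_u|\le(\sqrt u+68u)/\sigma$. Consequently
$$\int_{E_{K/2}}e^{-\Psi/2}\,d\xi=\frac12\int_0^\infty e^{-u/2}\,|E_{\min\{u,K/2\}}|\,du\le\frac C\sigma.$$
Outside $E_{K/2}$ we have $|\hat g|^2\le e^{1-K/2}|\hat g_1|^2$, and the integral of the right side is at most $4Le^{1-K/2}$.

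Let $h=g-g*\varphi$. Its transform vanishes on $[-\frac12,\frac12]$ and is bounded in modulus by $|\hat g|$. By (7), Plancherel's theorem, and $L\sigma\le K$,
$$\|h\|_2^2\le Ce^{-u_0/2}/\sigma.$$
Also,
$$\int(x-\mu)^2|h(x)|\,dx\le(1+\|\varphi\|_1)\sigma^2+\int x^2|\varphi(x)|\,dx\le C\sigma^2.$$
Splitting the integral of $|h|$ at $|x-\mu|=R\sigma$ gives
$$\|h\|_1\le\sqrt{2R\sigma}\,\|h\|_2+C/R^2.$$
The choice $R=e^{u_0/10}$ yields $\|h\|_1\le Ce^{-u_0/5}$. □

## Appendix C
## Proof of Theorem 2

It remains to prove the two upper bounds, which use the same construction.

*Construction:* Group $j$ consists of $2K_j$ sensors whose observations are uniform on $[-\omega_j/2,\omega_j/2]$. All these observations are independent, and $W$ denotes their sum. Let $Y$ be a uniform sign and let $\tau\in(0,1]$ be an amplitude, independent of each other and of these observations. An additional sensor observes
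$$X^0=W+Y\tau.$$
The score $X^0-\sum_{s\ge1}X^s$ equals $Y\tau$, and it has
$$\|p\|_1\le1+\sum_j2K_j\omega_j.\tag{8}$$

Fix any quantizers. Let $Z$ denote the messages of the sensors $s\ge1$, and let $\rho$ be the conditional density of $W$ given $Z$. Let $\kappa$ be one half of the law of $\tau$ minus one half of the law of $-\tau$. For every measurable $F$ with $|F|\le1$,
$$\mathbb E[YF(X^0,Z)]=\mathbb E\int F(x,Z)(\rho*\kappa)(x)\,dx\le\mathbb E\|\rho*\kappa\|_1.\tag{9}$$
This bounds the advantage even if the fusion center sees $X^0$ exactly.

Given $Z$, the observations of the sensors $s\ge1$ are independent and uniform on their cells. Each sensor falls in a cell of probability less than $1/(4L)$ with probability at most $\frac14$. Call group $j$ *good* if at least $K_j$ of its sensors avoid such cells. By Hoeffding's inequality, this fails with probability at most $e^{-K_j/4}$. When the group is good, $\rho$ has a convolution factor $g(\cdot/\omega_j)/\omega_j$, where $g$ is as in Lemma 3 with $K=K_j$.

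*The bound $C\gamma L^2$:* We may assume $\gamma\le\frac1{10}$. Take the constant amplitude $\tau=10\gamma$. For $0\le j\le J$, take $K_j=2^jL^2$ and $\omega_j=4^{-j}\omega_0$. Write $\rho_j=\rho*\varphi_{\omega_j}$. Lemma 3(a), together with the probability bound for good groups, gives
$$\mathbb E\|\rho-\rho_j\|_1\le Ce^{-c2^j}.$$
Decompose
$$\rho=\rho_0+\sum_{j=1}^J(\rho_j-\rho_{j-1})+(\rho-\rho_J).$$
The transform of $\rho_j$ is supported in $[-1/\omega_j,1/\omega_j]$. For smooth $h$ we have $\|h*\kappa\|_1\le\tau\|h'\|_1$. Applying Fact 3(b) to every term but the last, we obtain
$$\mathbb E\|\rho*\kappa\|_1\le\frac{C\gamma}{\omega_0}\sum_{j\ge0}4^je^{-c2^j}+Ce^{-c2^J}\le\frac{C\gamma}{\omega_0}\tag{10}$$
once $J$ is large enough.

Choose $\omega_0=L^{-2}$. Then (8) gives $\|p\|_1\le5$, and Lemma 2 with $B=5$ gives $A\le C\gamma L^2$.

*The bound $C/D$:* Put $\ell=\log L$ and $v=\ell/\log m$. We may assume that $v$ exceeds a large absolute constant, since otherwise $D$ is bounded. Then $\ell\ge v\log2$ is also large.

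For $j\ge1$, set $m_j=(m\ell^4)^{4^{j-1}}$. Let $J$ be the number of indices with $m_j\le\sqrt L$. Since $m_{J+1}>\sqrt L$,
$$4^J>\frac{\ell}{2(\log m+4\log\ell)}\ge c\sqrt v.$$
Hence $J\ge cD$. Clearly also $J\le\ell$. For $1\le j\le J$, take
$$t_j=\frac{m_j}{L^2},\qquad\omega_j=\ell t_j,\qquad K_j=\left\lfloor\frac{L^2}{\ell^2m_j}\right\rfloor.$$
To draw $\tau$, choose $j$ uniformly and then choose $\tau$ uniformly in $[t_j,2t_j]$. Then $6\gamma\le\tau\le1$, and (8) gives $\|p\|_1\le3$. Thus Lemma 2 applies with $B=3$.

Let $\eta=\frac12(\mathbb I_{[1,2]}-\mathbb I_{[-2,-1]})$ and $\eta_t(x)=\eta(x/t)/t$, so that $\kappa=\frac1J\sum_j\eta_{t_j}$. Put $\tilde\eta=\eta*(\varphi_{1/\ell}-\varphi_\ell)$. Since $\eta$ has bounded variation, $\|\eta-\eta*\varphi_{1/\ell}\|_1\le C/\ell$. Since $\eta$ has integral zero and support in $[-2,2]$, we have $\|\eta*\varphi_\ell\|_1\le2\|\varphi_\ell'\|_1\le C/\ell$. Therefore
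$$\|\eta-\tilde\eta\|_1\le C/\ell.$$
The transform of the dilate $\tilde\eta_{t_j}$ is bounded by 1 and supported in $\pm I_j$, where
$$I_j=\left[\frac1{2\ell t_j},\frac\ell{t_j}\right].$$

Call $j$ *active* if $|\hat\rho(\xi)|\ge L^{-2}$ for some $\xi\in I_j$. If $j$ is inactive, Plancherel's theorem gives
$$\|\rho*\tilde\eta_{t_j}\|_2^2\le\frac{2\ell}{L^4t_j}\le\frac2{L^2}.$$
The function $\rho*\eta_{t_j}$ is supported in $[-2,2]$. Applying the Cauchy–Schwarz inequality on this interval, we get
$$\|\rho*\eta_{t_j}\|_1\le C/\ell\quad\text{for inactive }j.\tag{11}$$

We claim that at most one index is active when all groups are good. Suppose that $i<j$ are both active, with witnesses $\xi'\in I_i$ and $\xi\in I_j$. Then
$$\frac{\xi'}\xi\ge\frac{m_j}{2\ell^2m_i}\ge\frac{m_j^{3/4}}{2\ell^2}\ge1.$$
Apply Lemma 3(b) to group $j$, with frequencies $\omega_j\xi$ and $\omega_j\xi'$ and with $u=4\ell$. Its hypotheses hold because $\omega_j\xi\ge\frac12$, because $|\hat g(\omega_j\,\cdot)|\ge|\hat\rho|$, and because
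$$K_j\ge\frac{L^2}{2\ell^2m_j}\ge\frac{L^{3/2}}{2\ell^2}>192uL.$$
The lemma gives $\xi'/\xi\le385\,\ell^{3/2}m_j^{1/2}$. Hence $m_j^{1/4}\le770\,\ell^{7/2}$. This contradicts $m_j^{1/4}=m_{j-1}\ge\ell^4$ for large $\ell$, and proves the claim.

An active index contributes at most $1/J$ to $\|\rho*\kappa\|_1$. By (9) and (11),
$$A\le\frac1J+\frac C\ell+Je^{-K_J/4}\le\frac CJ\le\frac CD.\qquad\square$$

## Appendix D
## Proof of Theorem 3

*Lower bounds:* Use direct dithering and output $\operatorname{sgn}(T+\zeta)$. For fixed dithers, this is count-kernel fusion. In both classes $\|p\|_2\le1$, so (2) gives $\mathbb P(|\zeta|<2/L)\ge\frac23$. By symmetry, the advantage is at least $\mathbb P(|\zeta|<\gamma)$. By unimodality, this probability is concave in $\gamma$, and so it is at least $\frac13\min\{1,\gamma L\}$.

*Upper bound for the uniform kernel:* Assume $\gamma\le\frac1{10}$, and use the construction leading to (10) with $\omega_0=1/L$. Now $\sum_j2K_j\omega_j^2<3$, so $\operatorname{Var}W\le\frac14$ and $\mathbb P(|X^0|\le2)\ge\frac34$.

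Condition the distribution on $|X^0|\le2$. The score then has margin $10\gamma$ and $\|p\|_2\le5$. Applying (9) and (10) to $F=\hat Y\,\mathbb I[|X^0|\le2]$ bounds the conditional advantage by $C\gamma L$. Lemma 2(b) gives $A_{\rm u}\le C\gamma L$.

*Upper bound for count-kernel fusion:* We may assume $\gamma L\le\frac1{96}$. Put
$$n=\lfloor1/(48\gamma)\rfloor\ge L,\qquad\Delta=\frac1{3n},\qquad b_k=\frac13+k\Delta\quad(0\le k\le n).$$
Sensor 0 observes an index $I$, uniform in $\{1,\dots,n\}$ and independent of the uniform sign $Y$. Given $(I,Y)$, sensors $1,\dots,S$ observe i.i.d. bits with parameter $b_I$ if $Y=1$, and $b_{I-1}$ otherwise.

The score $\frac1S\sum_{s\ge1}X^s-\frac12(b_{I-1}+b_I)$ has $\|p\|_1\le2$. Its margin is at least $\Delta/4\ge4\gamma$, except on an event whose probability tends to zero as $S\to\infty$. Conditioning away this event changes all advantages by $o(1)$, uniformly. By Lemma 2(a), it suffices to bound the advantage before conditioning, uniformly for large $S$.

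Every function of a bit is affine. Thus any count-kernel detector has the form
$$\hat Y=\operatorname{sgn}\Big(\sum_{s\ge1}a_sX^s-\theta_I\Big),$$
where $\theta_1,\dots,\theta_n$ take at most $L$ distinct values. Let $G_k=\sum_sa_s\mathbb I[U_s\le b_k]$, with the $U_s$ independent and uniform on $[0,1]$. The advantage is at most
$$\frac1n\sum_{k=1}^n\mathbb P(G_{k-1}<\theta_k\le G_k).\tag{12}$$

Let $\delta=(L/n)^{1/4}\le1$ and $r=\lceil\delta^{-2}\rceil<S$. Order the coefficients by decreasing absolute value. Call the first $r$ terms of $G_k$ the head and the others the tail. Put
$$\lambda=|a_r|,\qquad\mu=\sum_{s>r}a_s,\qquad\sigma^2=\sum_{s>r}a_s^2,\qquad d=|\mu|\Delta+\delta\sigma.$$
The head changes at step $k$ with probability at most $r\Delta$. If $\sigma=0$, this already bounds (12) by $r\Delta\le C\delta$, so assume $\sigma>0$.

The tail increment has mean $\mu\Delta$ and variance at most $\sigma^2\Delta$. It therefore exceeds $d$ with probability at most $\Delta/\delta^2\le r\Delta$. Hence (12) is at most
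$$2r\Delta+\frac1n\sum_k\pi_k(\theta_k),\qquad\text{where }\ \pi_k(\theta)=\mathbb P(\theta-d\le G_{k-1}<\theta).$$

*Case 1: $|\mu|\Delta\le\delta\sigma$.* Then $d\le2\delta\sigma$. If $\lambda\ge\delta\sigma$, condition on the tail and apply Fact 4(a) to the head. Otherwise, condition on the head and apply Fact 4(b) to the tail. In both cases, $\pi_k(\theta)\le C\delta$ for all $k$ and $\theta$.

*Case 2: $|\mu|\Delta>\delta\sigma$.* Then $d\le2|\mu|\Delta$. The means of the tail at successive steps are $|\mu|\Delta$ apart, and its variance is at most $\sigma^2$. By Chebyshev's inequality, the expected number of steps at which the tail lies in a fixed interval of length $d$ is at most
$$C+2\sum_{i\ge1}\min\{1,(\delta i)^{-2}\}\le C/\delta.$$
The path of the head is independent of the tail and takes at most $r+1$ values. Hence $\sum_k\pi_k(\theta)\le C/\delta^3$ for each $\theta$. Summing over the distinct thresholds gives $\sum_k\pi_k(\theta_k)\le CL/\delta^3$.

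In either case, (12) is at most $C\delta+CL/(n\delta^3)\le C(\gamma L)^{1/4}$. □

## Appendix E
## Proof of Theorem 4

Theorem 3 gives $L^*_{\rm c},L^*_{\rm u}=\Omega_\epsilon(1/\gamma)$. By (2), direct dithering errs with probability at most $4/(3\gamma^2L^2)$, which gives the matching upper bounds.

*Bounds near one half:* The inequality $A\le C\gamma L^2$ gives $r\ge\frac12$. For $0<\delta\le\frac12$ and $L=\lceil\gamma^{-1/2-\delta}\rceil$, we have $D\le\log(2/\delta)$ for small $\gamma$. Theorem 2 then gives $A\ge c/\log(2/\delta)$. Take $\delta=2e^{-c/(1-2\epsilon)}$. If this value exceeds $\frac12$, the asserted bound follows from the next one.

*The bound $r\le1-\epsilon/24$:* Put
$$J=\lceil2/\epsilon\rceil\le3/\epsilon,\qquad t_j=\gamma^{j/J},\qquad\alpha=\gamma^{3/(8J)},\qquad L=\lceil\gamma^{-1+1/(8J)}\rceil.$$
Sensors with $p_s\le\alpha$ use direct dithering. By (2), their total noise $\zeta$ has variance at most $4\alpha/(3L^2)=o(\gamma^2)$.

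There are at most $1/\alpha$ other sensors. Draw a shared index $j$ uniformly from $\{1,\dots,J\}$. Each of these sensors sends two numbers:

- $f_s$ rounded to a multiple of $\alpha t_{j-1}/8$;
- $f_s\bmod4t_j$ rounded to a multiple of $\alpha\gamma/8$.

The number of possible messages is at most $Ct_j/(\alpha^2\gamma t_{j-1})=C\gamma^{-1+1/(4J)}$. This is less than $L$ for small $\gamma$.

The fusion center adds the dithered estimate to the sum of the first numbers, obtaining $T_1$. It also adds that estimate to the sum of the second numbers and reduces modulo $4t_j$, obtaining $T_2\in[-2t_j,2t_j)$. It outputs $\operatorname{sgn}T_1$ if $|T_1|>t_{j-1}/2$, and $\operatorname{sgn}T_2$ otherwise.

Suppose that $|\zeta|\le\gamma/8$, and that $\gamma$ is so small that $t_j\le t_{j-1}/4$. Then $|T_1-T|\le t_{j-1}/4$. If $|T|\ge t_{j-1}$, the first rule is used and is correct. If $\gamma\le|T|\le t_j$, the second rule is used, and it is correct because $|T_2-T|\le\gamma/4$.

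The intervals $(t_j,t_{j-1})$ are disjoint, so $|T|$ lies in at most one of them. The error probability is therefore at most $1/J+o(1)\le\epsilon$, uniformly over $\mathcal P(\gamma)$. This gives $r\le1-1/(8J)\le1-\epsilon/24$.

*The bound $r\ge1-H_2(\epsilon)$:* Let $n=\lfloor\log_2(1/(4\gamma))\rfloor$. Sensor 1 observes independent uniform signs $b_1,\dots,b_n$. Sensor 2 observes an independent uniform index $I$ together with $b_1,\dots,b_{I-1}$. Let $Y=b_I$. The score
$$\sum_{i\le n}2^{-i}b_i-\sum_{i<I}2^{-i}b_i$$
has margin at least $2^{-n}\ge4\gamma$ and $\|p\|_1\le2$, so Lemma 2 applies. If the error probability is at most $\epsilon$, Fano's inequality and the concavity of $H_2$ give
$$\log_2L\ge\sum_{i=1}^n\mathrm I(b_i;Z^1\mid b_1,\dots,b_{i-1})\ge n(1-H_2(\epsilon)),$$
where $\mathrm I$ denotes mutual information in bits. □
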